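# The Measurement Price of Wasserstein Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wasserstein policy learning, each unit's outcome is a distribution on the line, and a treatment rule is scored by a Lipschitz utility of the barycenter it induces. When outcomes are observed exactly, this problem is known to be essentially as easy as scalar policy learning. In practice, a distribution is seen only through scalar measurements. We determine the minimax regret of a learner who holds $N$ logged units and may spend $B$ measurements on them sequentially. For Lipschitz quantile curves, overlap $\underline f$, and a policy class of Natarajan dimension $V$, it has order
$$\sqrt{\frac{V}{\underline fN}}+\sqrt{\frac{V+\log B}{B}}.$$
Distributional outcomes therefore do carry a price: they add $\log B$ to the policy complexity. One pilot round suffices to attain this rate. If measurement counts must be fixed before any outcome is seen, the sharp rate has $V\log(eB/V)$ in place of $V+\log B$. Lipschitz regularity is the critical case. The measurement term is $(V/B)^{(1+\beta)/4}$ for Hölder exponents $\beta<1$ and $\sqrt{V/B}$ for $\beta>1$. A single procedure attains all the sequential rates without knowing $\beta$, and it has a doubly robust form.

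**Keywords:** policy learning, distributional outcome, sequential design, minimax regret

## 1 Introduction

Policy learning turns logged treatment data into an assignment rule. For scalar outcomes, its difficulty is governed by the dimension $V$ of the policy class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Huang, Leung, Wu and Zhang (2026) extended the problem to outcomes that are probability distributions, with welfare defined through their Wasserstein barycenter. They asked whether infinite-dimensional outcomes carry a nonparametric price. For Lipschitz quantile curves they proved a regret bound $\widetilde{\mathcal O}(\sqrt{V/N})$, which suggests that they do not.

That conclusion compares one number per unit with an entire, exactly observed distribution per unit. A comparison at equal cost must count the measurements from which those distributions are learned. Consider a transfer program assigned to villages, where the outcome is a village's income distribution and each household interview yields one draw from it. Three difficulties arise.

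- **The replication trade-off.** A bounded number of interviews per village does not identify the barycenter. Long surveys leave room for few villages.
- **The unknown scale.** A feature of width $1/k$ in a quantile curve takes about $k^2$ interviews to locate. The analyst does not know which widths matter.
- **The policy search.** Errors from all scales must be controlled for all policies at once. The number of scales could add to $V$ or multiply it.

This paper resolves all three, with matching bounds over every sequential measurement design. Under the Lipschitz condition of Huang et al., the number of scales adds to $V$ when the design can use feedback and multiplies $V$ when it cannot.

**Organization.** Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the minimax rates and constructs the learner. Section 5 gives the lower bounds. Full proofs are in the appendices.

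**Contributions.**

- We find the minimax regret up to constants, jointly in $N$, $B$, $V$ and $\underline f$, for quantile curves ranging from arbitrary bounded ones to smooth ones.
- We determine the value of feedback. It improves the rate exactly at Lipschitz regularity, and one round of it is enough.
- We give an optimal design that depends on neither the utility nor the smoothness. With estimated nuisance functions, it incurs only a product remainder.
- We prove that no sequential learner avoids the $\log B$ term, even when choosing between two policies under a known utility that is concave in the quantile curve.

## 2 Related Works

**Policy learning with non-scalar outcomes.** Lin, Kong and Wang (2023) introduced barycentric causal effects and their doubly robust estimation. Our objective and Lipschitz model come from Huang et al. (2026), who observe outcomes exactly and leave weaker quantile regularity open. Opocher (2026) studies a different data-collection trade-off, concerning unobserved heterogeneity with scalar outcomes.

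**Barycenters from repeated measurements.** Bigot et al. (2018) analyze averages of empirical quantiles. Peng et al. (2026) show that the barycenter is generally unidentified under bounded replication. The closest work is Bourarach, Heck and Patilea (2026), who find the minimax estimation rates for $n$ units with $m$ draws each. Optimizing their rates subject to $nm=B$ gives, up to logarithms, $B^{-1/6}$ for arbitrary distributions and $B^{-(1+\alpha)/(4+2\alpha)}$ for $C^\alpha$ densities bounded below. Our uniform estimation bound gives $B^{-1/4}$ and $B^{-1/2}$ on these classes. We use the same unbiased Legendre statistics as they do. These are rescaled sample L-moments (Hosking, 1990), with eigenvalues due to Derriennic (1981). The new fact we need is that their second moments are summable across different replication counts.

**Multilevel and adaptive sampling.** Taking many cheap observations and few expensive ones is the principle of multilevel Monte Carlo (Heinrich, 1998; Giles, 2008; Giles and Haji-Ali, 2019), where pilot variance estimates are standard. Lee and Valiant (2021) and Wang et al. (2022) prove adaptive lower bounds for populations of coins and arms. The preprints arXiv:2612.50815 and arXiv:2612.50848 treat unequal replication for distributions of means and adaptive nested expectations. These works concern estimation and involve no policy class. Our maximal inequality is in the spirit of Chevet (1978). Our sequential lower bound adapts the soft-covering idea of Wyner (1975) and Cuff (2016).

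## 3 Policy Learning with Measured Distributional Outcomes

### 3.1 Notations and Assumptions

The action set $\mathcal A$ has $d\ge2$ elements. There are $N$ i.i.d. units. Each has a context $X$, a logged action $A$ with propensity $f_0(a|x)$, and potential outcomes $\mathcal Y[a]\in\mathcal P_2(\mathbb R)$. We write $\nu^{-1}$ for the quantile function of $\nu$ and $\|\cdot\|$ for the $L_2[0,1]$ norm. Recall that $\mathcal W_s(\nu,\nu')=\|\nu^{-1}-\nu'^{-1}\|_{L_s}$.

Let $\mathcal Q_0$ be the set of quantile functions with values in $[-1,1]$. For $0<\beta\le1$, let $\mathcal Q_\beta$ consist of the $Q\in\mathcal Q_0$ with $|Q(t)-Q(t')|\le|t-t'|^\beta$. For $1<\beta\le2$, let it consist of the differentiable $Q\in\mathcal Q_1$ with $|Q'(t)-Q'(t')|\le|t-t'|^{\beta-1}$.

**Assumption 1 (Identification).** The realized outcome is $\mathcal Y=\mathcal Y[A]$. For all $a$, we have $\mathcal Y[a]\perp\!\!\!\perp A\mid X$ and $f_0(a|x)\ge\underline f>0$.

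**Assumption 2 (Quantile regularity).** Almost surely, $\mathcal Y[a]^{-1}\in\mathcal Q_\beta$ for all $a$.

**Assumption 3 (Measurements).** The log $(X_i,A_i)_{i\le N}$ is observed. Each measurement of unit $i$ returns a fresh, conditionally independent draw from $\mathcal Y_i$.

**Assumption 4 (Lipschitz utility).** $|U(\nu)-U(\nu')|\le\mathcal W_2(\nu,\nu')$ for all $\nu,\nu'$.

The case $\beta=1$ is the outcome model of Huang et al. Setting the range and Lipschitz constants to one affects only constant factors. Throughout, $c$, $C$ and the constants in $\asymp$ depend only on $d$ and $\beta$.

### 3.2 The Barycenter Objective and Measurement Designs

A policy $\pi$ induces the barycenter $\mu(\pi)$ with quantile function $q_\pi=\mathbb E[\mathcal Y[\pi(X)]^{-1}]$. Its regret within a class $\Pi$ is
$$\mathcal R(\pi)=\sup_{\pi'\in\Pi}U(\mu(\pi'))-U(\mu(\pi)).$$

A learner takes at most $B$ measurements and returns $\hat\pi\in\Pi$. It may randomize. A **sequential** learner chooses each unit to measure using the log and all earlier measurements, and may revisit units. A **blind** learner fixes the counts $m_1,\dots,m_N$ from the log alone.

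### 3.3 Policy-class Complexity and Minimax Regret

We take $\Pi$ countable to avoid measurability issues. Its Natarajan dimension $V$ is the largest number of contexts $x_1,\dots,x_V$ admitting actions $a_r^+\ne a_r^-$ such that, for every $v\in\{\pm\}^V$, some $\pi\in\Pi$ has $\pi(x_r)=a_r^{v_r}$ for all $r$. For $\star\in\{\mathrm{seq},\mathrm{blind}\}$, define
$$\mathfrak R_\beta^\star=\sup_{U,f_0}\ \inf_{\text{learners of type }\star}\ \sup_{\mathbb P}\ \mathbb E\,\mathcal R(\hat\pi),$$
subject to Assumptions 1–4. The order of the operations means that the learner knows $U$ and $f_0$ before measuring.

## 4 Main Results

**Theorem 1 (Minimax regret).** *Let $\beta\in[0,2]$, $0<\underline f\le1/d$ and $1\le V\le\min\{\underline fN,B\}$. For every class $\Pi$ of Natarajan dimension $V$,*
$$\mathfrak R_\beta^\star\asymp\sqrt{\frac V{\underline fN}}+\Psi_\beta^\star,$$
*where $\Psi^\star_\beta$ is given by the following table.*

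| Regularity | $\Psi_\beta^{\rm seq}$ | $\Psi_\beta^{\rm blind}$ |
|---|---|---|
| $0\le\beta<1$ | $(V/B)^{(1+\beta)/4}$ | $(V/B)^{(1+\beta)/4}$ |
| $\beta=1$ | $\sqrt{(V+\log B)/B}$ | $\sqrt{V\log(eB/V)/B}$ |
| $1<\beta\le2$ | $\sqrt{V/B}$ | $\sqrt{V/B}$ |

Theorem 1 follows from Theorems 3 and 4, as explained in Section 5.

**Interpretation.** The first term is the regret with exactly observed outcomes. Put $n=\underline fN$. For $\beta=1$, the budget needed to match this term up to constants is
$$B\asymp n\Big(1+\frac{\log n}V\Big)\ \text{ with feedback},\qquad B\asymp n\log\frac{en}V\ \text{ without it}.$$
Once $V\gtrsim\log N$, a bounded *average* number of sequential measurements per unit is thus as good as seeing every distribution. A bounded *maximum* number does not even identify the objective. The required budget is of order $n$ for $\beta>1$ and $V(n/V)^{2/(1+\beta)}$ for $\beta<1$.

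### 4.1 Unbiased Statistics at Each Scale

Let $\varphi_k$ be the orthonormal Legendre polynomials on $[0,1]$. Let $h_{k,m}$, $0\le k<m$, be the orthonormal polynomials of the uniform law on $\{1,\dots,m\}$. All have positive leading coefficients. Given sorted measurements $y_1,\dots,y_m$ of one unit, set
$$c_k(y)=\frac1m\sum_{j=1}^mh_{k,m}(j)y_j,\qquad \hat\theta_k=\frac{c_k(y)}{\lambda_{k,m}},\qquad\lambda_{k,m}=\prod_{j=1}^k\Big(\frac{m-j}{m+j}\Big)^{1/2}.$$

*Level* $\ell\ge1$ consists of the degrees $2^{\ell-1}\le k<2^\ell$. Let $P_\ell$ be the projection onto the corresponding $\varphi_k$. Let $T_\ell=\sum_k\hat\theta_k\varphi_k$, summed over these degrees and computed from $m=4^\ell$ measurements. For $\ell\ge0$, define $\bar P_\ell$ and $\bar T_\ell$ in the same way using all $k<2^\ell$. The *energy* at level $\ell$ is $\mathcal E_\ell=4^\ell\|T_\ell\|^2$.

**Proposition 2 (Energy bounds).** *For a unit with quantile function $Q\in\mathcal Q_0$, we have $\mathbb ET_\ell=P_\ell Q$, $\mathbb E\bar T_\ell=\bar P_\ell Q$ and $\|\bar T_\ell\|^2\le e$. Moreover:*

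*(a) If $Q\in\mathcal Q_1$, then $\mathbb E\mathcal E_\ell^2\le C$ and*
$$\sum_{\ell\ge1}\mathbb E\mathcal E_\ell\le4e^2\int_0^1t(1-t)Q'(t)^2\,dt.$$

*(b) If $Q\in\mathcal Q_\beta$ with $\beta\ne1$, then $\mathbb E\mathcal E_\ell\le C2^{(1-\beta)\ell}$.*

The proof is in Appendix A. The integral in (a) is the $J_2$ functional of Bobkov and Ledoux (2019). At $\beta=1$ the total energy is bounded, but it can sit at any level. The pilot round will locate it.

### 4.2 Regret Upper Bound for IPW and DR Formulations

Let $m_0(a,x)=\mathbb E[\mathcal Y^{-1}\mid A=a,X=x]$. The learner takes two nuisance functions satisfying
$$\max\{\underline f,f_0/2\}\le\hat f\le1,\qquad\hat m(a,x)\in\mathcal Q_\beta.$$
They are treated as fixed, for instance because they were fitted on separate data. The choice $\hat f=f_0$, $\hat m=0$ gives inverse probability weighting (IPW). Other choices give a doubly robust (DR) learner.

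A unit *assigned to level $\ell$* is measured $4^\ell$ times and yields $Z_i=T_{\ell,i}-P_\ell\hat m(A_i,X_i)$. Put
$$L=\Big\lfloor\log_4\frac B{16V}\Big\rfloor,\qquad b_\ell=\frac1{\ell^2}+\frac1{(L+1-\ell)^2}\quad(1\le\ell\le L).$$
All groups below consist of previously unused retained units, taken in index order.

1. **Thinning.** Retain unit $i$ with probability $\underline f/\hat f(A_i|X_i)$. Let $N'$ be the number retained and $\hat\kappa=\min\{N'/(\underline fN),2d\}$. If $N'<16$ or $B<64V$, set every $\hat q_\pi=0$ and go to step 6.
2. **Base group.** Let $\ell_0=\min\{\ell\ge0:4^\ell N'\ge B\}$. Form a group $S_{\ell_0}$ of $n_{\ell_0}=\lfloor B4^{-\ell_0}/2\rfloor$ units. Measure each $4^{\ell_0}$ times and put $Z_i=\bar T_{\ell_0,i}-\bar P_{\ell_0}\hat m(A_i,X_i)$.
3. **Pilot.** Assign $\lceil Bb_\ell4^{-\ell}/32\rceil$ units to each level $\ell_0<\ell\le L$. Let $\tilde\gamma_\ell$ be their average of $4^\ell\|Z_i\|^2$, and set
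$$w_\ell=b_\ell+\frac{\tilde\gamma_\ell}{1+\sum_j\tilde\gamma_j}.$$
The blind version skips the pilot and sets $w_\ell=b_\ell+1/L$.
4. **Main groups.** Assign a group $S_\ell$ of $n_\ell=\lceil Bw_\ell4^{-\ell}/32\rceil$ units to each level $\ell_0<\ell\le L$.
5. **Estimation.** Set
$$\hat q_\pi=\frac1N\sum_{i=1}^N\hat m(\pi(X_i),X_i)+\hat\kappa\,\hat r_\pi,\qquad\hat r_\pi=\sum_{\ell=\ell_0}^{\max\{L,\ell_0\}}\frac1{n_\ell}\sum_{i\in S_\ell}\mathbf 1\{A_i=\pi(X_i)\}Z_i.$$
6. **Decision.** Let $\hat\mu(\pi)$ have as its quantile function the $L_2$ projection of $\hat q_\pi$ onto $\mathcal Q_0$. Return a maximizer $\hat\pi$ of $U(\hat\mu(\pi))$, which takes finitely many values.

The design is feasible. Since $\sum b_\ell\le4$ and $\sum w_\ell\le5$, steps 3 and 4 use at most $9B/32+\frac83 4^L<B/2$ measurements, and hence at most $N'/8$ units. Step 2 uses at most $B/2$ measurements and $N'/2$ units.

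**Theorem 3 (Upper bound).** *Under Assumptions 1–4 and the parameter conditions of Theorem 1, the version of type $\star$ satisfies*
$$\mathbb E\,\mathcal R(\hat\pi)\le2\,\mathbb E\sup_{\pi\in\Pi}\mathcal W_2(\hat\mu(\pi),\mu(\pi))\le C\Big(\sqrt{\frac V{\underline fN}}+\Psi^\star_\beta\Big)+2\,\mathrm{Rem},$$
*where*
$$\mathrm{Rem}=\sum_{a\in\mathcal A}\mathbb E\Big[\Big|\frac{f_0(a|X)}{\hat f(a|X)}-1\Big|\,\big\|\hat m(a,X)-m_0(a,X)\big\|\Big].$$

**Proof sketch.** The full argument is in Appendix B. At $\beta=1$, allocating in proportion to energy gives every level a variance of $O(1/B)$. The levels are orthogonal and use independent units. The variance in any fixed direction is therefore $O(1/B)$, while the total variance is $O(L/B)$. A chaining argument shows that $V$ multiplies only the first of these.

**Interpretation.** Data collection does not involve $U$, so one survey serves all Lipschitz utilities simultaneously. The remainder vanishes if either nuisance function is correct. For fixed $d$, letting $B\to\infty$ also closes the logarithmic and overlap gaps between the bounds of Huang et al.

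## 5 Minimax Lower Bounds

The hard utilities measure the distance to a convex set $\mathcal K$ of acceptable quantile curves:
$$U(\nu)=-\inf_{q\in\mathcal K}\|\nu^{-1}-q\|_{L_s},\qquad s\in\{1,2\}.\tag{1}$$
They satisfy Assumption 4 and are concave in $\nu^{-1}$.

**Theorem 4 (Lower bounds).** *Let $1\le V\le B$ and $f_0\equiv1/d$, and let $N$ be arbitrary. In each case below, there is a utility of the form (1) for which every learner of the stated type has worst-case expected regret at least*

*(a) $c(V/B)^{(1+\min\{\beta,1\})/4}$, for sequential learners and $\beta\in[0,2]$;*

*(b) $c\sqrt{V\log(eB/V)/B}$, for blind learners and $\beta=1$;*

*(c) $c\sqrt{\log B/B}$, for sequential learners and $\beta=1$.*

*In (a) and (b), $\mathcal K$ is a single curve. Whenever $\beta\ge1$, one can take $s=1$.*

The remaining term in Theorem 1 comes from the minimax lower bound of Huang et al. (2026, Section 5). With the mean as utility, outcomes in $\{\delta_{-1},\delta_1\}$, and a fixed propensity of overlap $\underline f$, it gives regret at least $c\min\{1,\sqrt{V/(\underline fN)}\}$ even under exact observation. That bound, Theorem 4, and the IPW case of Theorem 3 prove Theorem 1.

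**Proof sketch.** The full argument is in Appendix C. Each unit's quantile curve carries small ripples and is shifted horizontally by the bias of a hidden coin. A ripple survives averaging only if its sign is correlated with the shift. At frequency $\omega$, learning this correlation efficiently requires about $\omega^2$ measurements of the same unit. A blind design must neglect some frequency, which gives (b).

For (c), we use order $\log B$ frequencies at once. We then construct two separated sets of correlation patterns whose mixtures no sequential design can tell apart. The sets must be chosen before the design, because they define $U$. This is possible because, under every design, the log-likelihood is nearly quadratic in the pattern.

**Interpretation.** Part (c) applies to every class containing two distinct policies, so the $\log B$ term comes from the outcome space. It also depends on the nonlinearity of $U$. For utilities linear in the quantile curve it can be removed (Remark 6).

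## 6 Conclusion

Counting measurements gives a sharp answer to whether distributional outcomes make policy learning harder. The price is polynomial below Lipschitz regularity and a constant factor above it. At Lipschitz regularity it is a logarithm, which adds to the policy dimension under feedback and multiplies it otherwise.

The results concern outcomes on the line and conditionally independent measurements, and we have not optimized the dependence on the number of actions. The utility in Theorem 4(c) depends on $B$. Finding the optimal rate for each fixed nonlinear utility remains open.

## Appendix A. Proof of Proposition 2

Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$. For bounded measurable $F$, write $T_\ell(F)$ for the statistic computed from $y_j=F(\xi_{(j)})$. It is linear in $F$, and $T_\ell(Q)$ has the law of $T_\ell$.

**Step I: Classical identities.** Let $J$ be the rank of $\xi_1$. Then $J$ is uniform, $J-1\mid\xi_1\sim\mathrm{Bin}(m-1,\xi_1)$, and $\xi_1\mid J\sim\mathrm{Beta}(J,m+1-J)$. The two conditional expectation operators are adjoint and preserve polynomial degree $k<m$. They multiply leading coefficients by $\prod_{j\le k}(m-j)$ and $\prod_{j\le k}(m+j)^{-1}$, respectively. Hence
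$$\mathbb E[h_{k,m}(J)\mid\xi_1]=\lambda_{k,m}\varphi_k(\xi_1).$$
Since $\mathbb Ec_k(y)=\mathbb E[h_{k,m}(J)F(\xi_1)]$, we obtain $\mathbb E\hat\theta_k=\langle F,\varphi_k\rangle$.

For $m=4^\ell$ and $k<2^\ell$, we have $\lambda_{k,m}^{-2}\le\exp\{k(k+1)/(m-k)\}\le e$. Bessel's inequality gives
$$\|T_\ell\|^2\le\|\bar T_\ell\|^2\le\frac em\sum_jy_j^2.\tag{2}$$

The operator $y\mapsto j(m-j)(y_{j+1}-y_j)-(j-1)(m-j+1)(y_j-y_{j-1})$ is symmetric. It does not raise polynomial degree, and it multiplies the leading coefficient of a degree-$k$ polynomial by $-k(k+1)$. Its eigenvectors are therefore the $h_{k,m}$, and summation by parts gives
$$\sum_{k<m}k(k+1)c_k(y)^2=\frac1m\sum_{j<m}j(m-j)(y_{j+1}-y_j)^2.$$
On level $\ell$ we have $k(k+1)\ge4^{\ell-1}$. For $Q\in\mathcal Q_1$, it follows that $\mathcal E_\ell\le em\sum_{j<m}(\xi_{(j+1)}-\xi_{(j)})^2$. Each spacing has fourth moment at most $24/m^4$, so $\mathbb E\mathcal E_\ell^2\le24e^2$.

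**Step II: Summability across levels.** Let $F$ be any Lipschitz function. Fix $k\ge1$, and let $m=4^\ell$ for the level $\ell$ containing $k$. Put
$$N_t=\#\{j:\xi_j\le t\},\qquad H_k(j)=\frac1{m\lambda_{k,m}}\sum_{i>j}h_{k,m}(i),\qquad R_k(t)=\int_t^1\varphi_k.$$
Since $H_k(0)=H_k(m)=0$, summation by parts gives $\hat\theta_k=\int_0^1F'(t)H_k(N_t)\,dt$. Unbiasedness applied to $\mathbf 1_{(t,1]}$ gives $\mathbb EH_k(N_t)=R_k(t)$.

Write $(m)_r$ for the falling factorial and $\chi_j(t)=\mathbf 1\{\xi_j\le t\}-t$. Then
$$H_k(N_t)=\sum_{r=0}^{k+1}\frac{R_k^{(r)}(t)}{(m)_r}\sum_{|S|=r}\prod_{j\in S}\chi_j(t).$$
To check this, note that both sides are symmetric functions of the $m$ indicators. If the indicators are i.i.d. Bernoulli$(p)$, both sides have mean $R_k(p)$, by Taylor's formula. Completeness of the binomial family makes them equal.

Products indexed by distinct sets $S$ are orthogonal, even at different values of $t$. With $\Xi_r=\prod_{j\le r}\chi_j$, we get
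$$\mathbb E\hat\theta_k^2=\sum_{r=0}^{k+1}\frac{M_{k,r}}{r!\,(m)_r},\qquad M_{k,r}=\mathbb E\Big(\int_0^1F'R_k^{(r)}\Xi_r\,dt\Big)^2.\tag{3}$$
The numbers $M_{k,r}$ do not depend on $m$, which lets us compare levels.

Let $\varpi(t)=t(1-t)$. For fixed $r\ge0$, the functions $R_k^{(r)}$ with $k\ge\max\{1,r-1\}$ are orthogonal in $L_2(\varpi^{r-1}dt)$, with squared norms
$$\nu_{k,r}=\frac{(k+r-1)!}{(k-r+1)!}.$$
For $r\ge1$ this is the classical orthogonality of the derivatives $\varphi_k^{(r-1)}$. For $r=0$ it follows from Legendre's equation, which gives $R_k=\varpi\varphi_k'/(k(k+1))$.

Apply Bessel's inequality to $F'\Xi_r\varpi^{1-r}$ and take expectations. Since $\mathbb E\Xi_r^2=\varpi^r$,
$$\sum_kM_{k,r}/\nu_{k,r}\le\int_0^1\varpi F'^2\,dt.\tag{4}$$
Because $r\le k+1$ and $k(k+1)\le m$,
$$\frac{k(k+1)\nu_{k,r}}{(m)_r}=\frac{(k+1)_r\,(k+r-1)_r}{(m)_r}\le\Big(\frac{2k(k+1)}m\Big)^r\le2^r.$$
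Multiply (3) by $k(k+1)$, sum over $k$, and use (4) and $\sum_r2^r/r!=e^2$. This gives
$$\sum_{\ell\ge1}4^\ell\,\mathbb E\|T_\ell(F)\|^2\le4e^2\int_0^1\varpi F'^2\,dt,\tag{5}$$
and completes (a).

**Step III: $\beta<1$.** Extend $Q$ by the constant $Q(1)$ to the right. Let $h=2^{-\ell}$, $F(t)=h^{-1}\int_t^{t+h}Q$ and $D(t)=Q(t+h)-Q(t)$. Then $|Q-F|\le D$ and $F'=D/h$ almost everywhere. Also $0\le D\le2h^\beta$ and $\int_0^1D\le2h$, so $\|D\|^2\le4h^{1+\beta}$. Applying (2) to $Q-F$ and (5) to $F$ gives $\mathbb E\|T_\ell(Q)\|^2\le Ch^{1+\beta}$, as required.

**Step IV: $\beta>1$.** By (2), we may assume $\ell\ge3$. Put $\beta'=\min\{\beta,3/2\}$, $n=2^{\ell-3}$, $t_j=j/(m+1)$ and $\varepsilon_j=\xi_{(j)}-t_j$, with $\varepsilon_0=\varepsilon_{m+1}=0$. Beta moments give
$$\mathbb E\varepsilon_j^4\le Cm^{-2},\qquad\mathbb E(\varepsilon_j-\varepsilon_i)^2\le|t_j-t_i|/m.$$
Thus the linear interpolation of $t_j\mapsto\varepsilon_j$ is a $\frac12$-Hölder map into $L_2(\mathbb P)$, with constant $Cm^{-1/2}$.

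Jackson's theorem approximates a function of Hölder smoothness $\alpha$ uniformly by a polynomial of degree $n$, with error at most $Cn^{-\alpha}$ times its Hölder norm. Its convolution proof applies equally to Hilbert-valued functions. We obtain polynomials $p_0,p_1$ and a random polynomial $p_2$, all of degree at most $n$, with
$$\|Q-p_0\|_\infty\le Cn^{-\beta'},\qquad\|Q'-p_1\|_\infty\le Cn^{1-\beta'},\qquad\|\varepsilon_j-p_2(t_j)\|_{L_2(\mathbb P)}\le C(mn)^{-1/2}.$$
Since $|Q(\xi_{(j)})-Q(t_j)-Q'(t_j)\varepsilon_j|\le|\varepsilon_j|^{\beta'}$, these bounds imply
$$\|Q(\xi_{(j)})-(p_0+p_1p_2)(t_j)\|_{L_2(\mathbb P)}\le C2^{-\beta'\ell}.$$
The subtracted sequence is a polynomial in $j$ of degree less than $2^{\ell-1}$, so $T_\ell$ annihilates it. Now (2) gives $\mathbb E\mathcal E_\ell\le C4^{(1-\beta')\ell}\le C2^{(1-\beta)\ell}$. ∎

## Appendix B. Proof of Theorem 3

**Lemma 5 (Additive maximal inequality).** *Fix points $(x_i,a_i)$ and Hilbert-space vectors $z_i$, indexed by disjoint finite blocks $S_1,\dots,S_K$. For independent uniform signs $\epsilon_i$, let*
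$$G_\ell(\pi)=\sum_{i\in S_\ell}\epsilon_i\mathbf 1\{\pi(x_i)=a_i\}z_i,\qquad\sigma^2=\max_\ell\sum_{i\in S_\ell}\|z_i\|^2.$$
*Then $\mathbb E\sup_\pi\big(\sum_\ell\|G_\ell(\pi)\|^2\big)^{1/2}\le C\sigma\sqrt{V+K}$.*

*Proof.* Let $\mathcal G$ consist of the vectors $g=(\mathbf 1\{\pi(x_i)=a_i\})_i$ together with $0$, and index $G_\ell$ by $g$. The class $\mathcal G$ has VC dimension $O(V\log d)$ (Ben-David et al., 1995). Its $\varepsilon$-entropy in $L_2$ of any probability measure is therefore at most $CV\log(2/\varepsilon)$ (Vershynin, 2018, Theorem 8.3.18).

Put $F_\ell(g)=\|G_\ell(g)\|-\mathbb E\|G_\ell(g)\|$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^K$ with $|\mathcal N|\le5^K$. Since $\mathbb E\|G_\ell(g)\|\le\sigma$, the quantity to be bounded is at most
$$\sigma\sqrt K+2\,\mathbb E\max_{u\in\mathcal N}\sup_{g}\Big|\sum_\ell u_\ell F_\ell(g)\Big|.$$
By the triangle and Khintchine–Kahane inequalities, $F_\ell(g)-F_\ell(g')$ has sub-Gaussian norm at most $C(\sum_{i\in S_\ell}(g_i-g_i')^2\|z_i\|^2)^{1/2}$. These differences are centered and independent across $\ell$. For fixed $u$, the process $\sum_\ell u_\ell F_\ell$ thus has sub-Gaussian increments for the squared metric
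$$\sum_\ell u_\ell^2\sum_{i\in S_\ell}(g_i-g_i')^2\|z_i\|^2.$$
This is an $L_2$ metric for a measure of mass at most $\sigma^2$, and the process vanishes at $g=0$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), its absolute supremum exceeds $C\sigma(\sqrt V+t)$ with probability at most $2e^{-t^2}$. A union bound over $\mathcal N$ and integration in $t$ finish the proof. ∎

**Step I: Reduction.** The first inequality of Theorem 3 follows from Assumption 4 and the definition of $\hat\pi$. Projection onto $\mathcal Q_0$ gives
$$\mathcal W_2(\hat\mu(\pi),\mu(\pi))\le\min\{2,\|\hat q_\pi-q_\pi\|\}.$$
We may therefore assume $\underline fN\ge32$ and $B\ge64V$.

Let $\kappa=\mathbb E[1/\hat f(A|X)]\in[1,2d]$. Then $N'\sim\mathrm{Bin}(N,\kappa\underline f)$, so
$$\mathbb E|\hat\kappa-\kappa|\le C(\underline fN)^{-1/2},\qquad\mathbb P(N'<\underline fN/2)\le4/(\underline fN).$$
The last event contributes at most $8/(\underline fN)$ to the expected error.

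Given the set of retained indices, the retained units are i.i.d. from the law $\mathbb P'$ with density $1/(\kappa\hat f(A|X))$ relative to $\mathbb P$. Define
$$r_\pi=\mathbb E'\big[\mathbf 1\{A=\pi(X)\}(\mathcal Y^{-1}-\hat m(A,X))\big],$$
so that $\|r_\pi\|\le2$. Assumption 1 gives
$$\mathbb E\hat m(\pi(X),X)+\kappa r_\pi-q_\pi=\mathbb E\Big[\Big(\frac{f_0}{\hat f}-1\Big)(m_0-\hat m)(\pi(X),X)\Big],$$
which has norm at most $\mathrm{Rem}$.

Split $N^{-1}\sum_i\hat m(\pi(X_i),X_i)$ into its $d$ actions. Symmetrization and Lemma 5 with one block bound its expected uniform deviation by $C\sqrt{V/N}$. Since $\hat\kappa\le2d$, it remains to bound $\mathbb E\sup_\pi\|\hat r_\pi-r_\pi\|$. We do so conditionally on a retained set with $N'\ge\underline fN/2$.

**Step II: Base group and truncation.** The definition of $\ell_0$ gives $n_{\ell_0}\ge\min\{B,N'\}/16$, and base units have $\|Z_i\|\le\sqrt e+1$. By symmetrization and Lemma 5, the base term deviates uniformly from $\bar P_{\ell_0}r_\pi$ by at most $C\sqrt{V/\min\{B,\underline fN\}}$ in expectation.

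For a unit from $\mathbb P'$ assigned to level $\ell$, let $\gamma_\ell=4^\ell\mathbb E'\|Z\|^2$. By Jensen's inequality, Proposition 2 also bounds $4^\ell\|P_\ell\hat m\|^2$. Consequently,
$$\sum_\ell\gamma_\ell\le C,\quad\mathbb E'(4^\ell\|Z\|^2)^2\le C\quad(\beta=1),\qquad\gamma_\ell\le C2^{(1-\beta)\ell}\quad(\beta\ne1).\tag{6}$$
The omitted levels of $r_\pi$ have squared norm at most $\sum_{\ell>L}4^{-\ell}\gamma_\ell$. Since $4^L\asymp B/V$, this is at most $C(V/B)^{(1+\min\{\beta,1\})/2}$, which is within the claimed bound.

Let $\mathcal D$ be the expected uniform deviation of the remaining levels $\ell_0<\ell\le L$. Given the pilot, the main groups have fixed sizes and consist of independent units, and group $\ell$ is unbiased for $P_\ell r_\pi$. We can thus symmetrize conditionally on the pilot.

**Step III: Blind designs, and $\beta\ne1$.** Apply Lemma 5 to $z_i=Z_i/n_\ell$, with all main groups forming one block. By Jensen's inequality,
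$$\mathcal D^2\le\frac{CV}B\,\mathbb E\sum_{\ell_0<\ell\le L}\frac{\gamma_\ell}{w_\ell}.$$
Both designs have $1/w_\ell\le\min\{\ell,L+1-\ell\}^2$. By (6), the sum is at most $C2^{(1-\beta)L}$ for $\beta<1$ and at most $C$ for $\beta>1$. For the blind design at $\beta=1$, it is at most $CL$. Each case gives $\mathcal D\le C\Psi^\star_\beta$.

**Step IV: The sequential design at $\beta=1$.** Let $\bar\gamma_\ell$ be the average of $4^\ell\|Z_i\|^2$ over $S_\ell$. The definition of $w_\ell$ gives
$$\sigma^2:=\max_\ell\frac1{n_\ell^2}\sum_{i\in S_\ell}\|Z_i\|^2\le\frac{32}B\max_\ell\frac{\bar\gamma_\ell}{w_\ell}\le\frac{32}B\Big(1+\sum_\ell\tilde\gamma_\ell+\sum_\ell\frac{|\bar\gamma_\ell-\tilde\gamma_\ell|}{b_\ell}\Big).$$
Both the pilot and the main group at level $\ell$ have at least $4^{L-\ell}b_\ell/2$ units. The second-moment bound on the energy in (6) therefore yields
$$\sum_\ell\frac{\mathbb E|\bar\gamma_\ell-\tilde\gamma_\ell|}{b_\ell}\le C\sum_\ell2^{-(L-\ell)}b_\ell^{-3/2}\le C\sum_{j\ge0}2^{-j}(j+1)^3\le C.$$
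Also $\mathbb E\sum_\ell\tilde\gamma_\ell\le C$, so $\mathbb E\sigma^2\le C/B$. Distinct levels lie in orthogonal subspaces. Lemma 5, with one block per level, gives
$$\mathcal D\le C\sqrt{(V+L)/B}\le C\Psi_1^{\rm seq}.\qquad∎$$

**Remark 6.** Suppose $U(\nu)=\langle u,\nu^{-1}\rangle$ with $\|u\|\le1$, and maximize $\langle u,\hat q_\pi\rangle$ without projecting. In Step IV, $\sum_i\langle u,z_i\rangle^2\le\sigma^2\sum_\ell\|P_\ell u\|^2\le\sigma^2$. Lemma 5 with a single block then gives $\sqrt{V/B}$ in place of $\Psi_1^{\rm seq}$.

## Appendix C. Proof of Theorem 4

### C.1 Two reductions

**A hidden coin.** Let $g$ be continuous, nondecreasing, and constant on $(-\infty,0]$ and on $[1,\infty)$. For $p\in[0,1]$, put
$$Q_{g,p}(t)=g(2t-p).$$
Given $g$, a draw with this quantile function can be simulated from one flip of a $p$-coin. With probability $\frac12$, output $g(\xi)$ for a uniform $\xi$. Otherwise output $g(0)$ on heads and $g(1)$ on tails. It therefore suffices to prove lower bounds when each unit's $g$ is revealed and each measurement returns a flip of its coin.

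**Assouad's argument.** Let $\mathsf G,\mathsf H$ be laws on $\mathcal Q_\beta$ with means $q_{\mathsf G},q_{\mathsf H}$. Use (1) with $\mathcal K=\{q_{\mathsf G}\}$, and let $X$ be uniform on a shattered set $x_1,\dots,x_V$. Under $\mathbb P_v$, the outcome at $x_r$ has law $\mathsf G$ for the action $a_r^{v_r}$ and law $\mathsf H$ for all other actions. Then
$$\mathcal R(\pi)=\|q_{\mathsf H}-q_{\mathsf G}\|_{L_s}\cdot\frac1V\sum_r\mathbf 1\{\pi(x_r)\ne a_r^{v_r}\}.$$
Let $v^r$ be $v$ with coordinate $r$ flipped, and use $\mathbb P_v$ also for the law of the transcript. Suppose that
$$\frac1V\sum_r\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^r})\le\frac12\quad\text{for all }v.\tag{7}$$
By the Pinsker and Jensen inequalities, the average total variation between $\mathbb P_v$ and $\mathbb P_{v^r}$ is at most $\frac12$. Pairing $v$ with $v^r$ shows that the average regret is at least $\frac14\|q_{\mathsf H}-q_{\mathsf G}\|_{L_s}$.

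### C.2 Proof of (a)

Let $h=c\sqrt{V/B}\le1/3$. Let $\mathsf G$ and $\mathsf H$ be the point masses at $Q_{g,1/3}$ and $Q_{g,1/3+h}$. If $B_r$ counts the measurements at context $x_r$, the chain rule gives $\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^r})\le Ch^2\,\mathbb E_vB_r$. Since $\sum_rB_r\le B$, condition (7) holds for small $c$. By monotonicity of $g$,
$$\|q_{\mathsf H}-q_{\mathsf G}\|_{L_1}=\tfrac h2\,(g(1)-g(0)).$$

For $\beta\ge1$, take $g(z)=(3z^2-2z^3)/24$ on $[0,1]$. Both curves lie in $\mathcal Q_2\subset\mathcal Q_\beta$, and the claim follows with $s=1$.

For $\beta<1$, put $g_0(z)=\min\{1,\max\{0,z\}\}$ and $n=\lceil h^{-\beta}\rceil$. Take the staircase
$$g(z)=\frac1{8n}\sum_{j=0}^{n-1}g_0\Big(\frac{2(z-j/n)}h\Big).$$
Its ramps do not overlap, and its slope is at most $h^{\beta-1}/4$. Its increment over any interval of length $\tau$ is also at most $(\tau+2h^\beta)/8$. Use the first bound for $\tau\le h$ and the second for $h<\tau\le2$. In both cases the increment is at most $\tau^\beta/2$, so both curves lie in $\mathcal Q_\beta$.

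Their difference has $L_1$ norm $h/16$ and is supported on a set of measure at most $Ch^{1-\beta}$. By Cauchy–Schwarz, its $L_2$ norm is at least $ch^{(1+\beta)/2}$. This proves the claim with $s=2$. ∎

### C.3 Populations with ripples

Fix $K\ge1$ and $\eta=1/(9K)$. Choose frequencies $\omega_1,\dots,\omega_K$ that are positive multiples of $2\pi/\eta$. Let $I=[\frac13,\frac13+3\eta]$, with middle third $I'$. Define
$$g_\ell(z)=\frac{\sin(\omega_\ell z)}{\omega_\ell}\mathbf 1\{(3\ell-3)\eta\le z\le(3\ell-1)\eta\},\qquad u_\ell(p)=\cos(\omega_\ell p)\mathbf 1\{p\in I'\}.$$
All these endpoints are multiples of $\eta$. In particular, the $g_\ell$ are 1-Lipschitz, with disjoint supports in $[0,1]$. For $\zeta\in\{\pm1\}^K$, let $g^\zeta=\frac14(g_0+\sum_\ell\zeta_\ell g_\ell)$, with $g_0$ as above. Its slope lies in $[0,\frac12]$, so $Q_{g^\zeta,p}\in\mathcal Q_1$.

For $\|\theta\|_1\le\frac12$, let $\mathsf F_\theta$ be the law of $Q_{g^\zeta,p}$ when $(p,\zeta)$ has density
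$$1+\sum_\ell\theta_\ell\zeta_\ell u_\ell(p)$$
relative to the uniform law on $I\times\{\pm1\}^K$. The marginal law of $p$ is uniform. The mean curve is
$$q_\theta=q_0+\sum_\ell\theta_\ell\psi_\ell,\qquad\psi_\ell(t)=\frac{(g_\ell*u_\ell)(2t)}{12\eta},$$
where $q_0$ does not depend on the frequencies.

The convolution $g_\ell*u_\ell$ is supported on $\frac13+[(3\ell-2)\eta,(3\ell+1)\eta]$. On the middle third of this interval it equals $\eta\sin(\omega_\ell z)/(2\omega_\ell)$. These intervals have disjoint interiors, so
$$\|q_\theta-q_{\theta'}\|_{L_1}\ge\frac cK\sum_\ell\frac{|\theta_\ell-\theta'_\ell|}{\omega_\ell}.\tag{8}$$

Now reveal all signs $\zeta_i$. Suppose unit $i$ ends with $k_i$ heads in $m_i$ flips. Let $\rho_i$ be the probability density on $I$ proportional to $p^{k_i}(1-p)^{m_i-k_i}$. Under any sequential design, the likelihood factorizes over units, apart from factors determined by the learner. Changing the population of unit $i$ from $\mathsf F_0$ to $\mathsf F_\theta$ therefore multiplies the likelihood by
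$$1+\Delta_i,\qquad\Delta_i=\sum_\ell\theta_\ell\zeta_{i\ell}\bar u_{i\ell},\qquad\bar u_{i\ell}=\int u_\ell\rho_i.\tag{9}$$

**Lemma 7.** *On every transcript, $\bar u_{i\ell}=0$ if $m_i=0$, and*
$$|\bar u_{i\ell}|\le\min\{1,\ C(m_i+\eta^{-2})/\omega_\ell^2\}.$$

*Proof.* The first claim holds because $\int u_\ell=0$. The function $(1-\cos\omega_\ell p)\mathbf 1_{I'}(p)/\omega_\ell^2$ is $C^1$ and has weak second derivative $u_\ell$. Integrating by parts twice gives
$$|\bar u_{i\ell}|\le2\omega_\ell^{-2}\int_{I'}|\rho_i''|.$$
On $I\subset[\frac13,\frac23]$, we have $\rho_i''\ge\rho_i(\log\rho_i)''\ge-9m_i\rho_i$. Hence $|\rho_i''|\le\rho_i''+18m_i\rho_i$. Choose a smooth cutoff $0\le\chi\le1$ supported in the interior of $I$, equal to one on $I'$, with $|\chi''|\le C\eta^{-2}$. Then
$$\int_{I'}|\rho_i''|\le\int\chi(\rho_i''+18m_i\rho_i)\le\|\chi''\|_\infty+18m_i.\qquad∎$$

### C.4 Proof of (b)

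Take $K=1$, $\mathsf G=\mathsf F_0$, $\mathsf H=\mathsf F_\theta$ and $s=1$. Neither the utility nor the law of the log depends on $v$, $\theta$ or the frequency $\omega$. The law of a blind learner's counts $(m_i)$ is therefore the same in all these instances.

Let $J=1+\lfloor\frac14\log_2(B/V)\rfloor$, and consider the frequencies $\omega=18\pi2^j$ for $0\le j<J$. Summing two geometric series gives
$$\sum_\omega\omega^2\min\{1,m/\omega^2\}^2\le Cm\qquad\text{for every }m\ge0.$$
Hence one of these frequencies satisfies
$$\mathbb E\sum_i\min\{1,m_i/\omega^2\}^2\le\frac{CB}{J\omega^2}.$$
Fix it and set $\theta=c\,\omega\sqrt{VJ/B}$. Since $\omega\le18\pi(B/V)^{1/4}$, we have $\theta\le\frac12$ for small $c$.

Given the log and the counts, the units are independent. By (9) and $\mathrm{KL}\le\chi^2$, switching one unit between $\mathsf F_0$ and $\mathsf F_\theta$ costs at most $2\sup\Delta_i^2$ in either direction. Lemma 7 gives
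$$\sum_r\mathrm{KL}(\mathbb P_v\|\mathbb P_{v^r})\le C\theta^2\,\mathbb E\sum_i\min\{1,m_i/\omega^2\}^2\le Cc^2V.$$
Thus (7) holds for small $c$. By (8), the regret is at least a constant times $\theta/\omega\asymp\sqrt{V\log(eB/V)/B}$. ∎

### C.5 Proof of (c)

**Lemma 8 (Two codes).** *For all large $K$, there are finite multisets $\mathcal C_+,\mathcal C_-\subset\{\pm1\}^K$ such that:*

*(i) $\langle v,v'\rangle\le K/2$ for all $v\in\mathcal C_+$ and $v'\in\mathcal C_-$;*

*(ii) for every polynomial $G$ of degree at most two, the averages of $\min\{e^{G(v)},e^{K/50}\}$ over $\mathcal C_+$ and over $\mathcal C_-$ differ by at most $1/4$.*

*Proof.* Let each multiset consist of $n=\lceil e^{K/20}\rceil$ independent uniform points. By Hoeffding's inequality, (i) fails with probability at most $n^2e^{-K/8}\to0$.

The functions in (ii) are a fixed monotone transform of a vector space of dimension at most $(K+1)^2$. They form a VC-subgraph class of index $O(K^2)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18), bounded by $e^{K/50}$. By the uniform entropy bound, the expected uniform deviation of either average from the average over the whole cube is at most $CKe^{K/50}/\sqrt n\to0$. Both properties therefore hold with positive probability. ∎

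By part (a), we may assume that $B$ exceeds any given constant. Every $o(1)$ below is as $B\to\infty$, uniformly over $N$ and over learners.

**Step I: The decision problem.** For a small constant $\tau\in(0,1]$, set
$$K=\lfloor\tfrac14\log_2B\rfloor,\qquad\omega_\ell=2\pi\eta^{-2}2^\ell,\qquad\delta=\tau\sqrt{K/B},\qquad\theta_\ell(z)=\delta\omega_\ell z_\ell$$
for $z\in[-1,1]^K$. Then $\|\theta(z)\|_1\le CK^{5/2}B^{-1/4}=o(1/K)$, so these populations are well defined.

Use (1) with $s=1$ and $\mathcal K=\{q_{\theta(z)}:z\in\operatorname{conv}\mathcal C_+\}$. This utility does not depend on the learner. It vanishes at $q_{\theta(v)}$ for $v\in\mathcal C_+$. For $v\in\mathcal C_-$ and $z\in\operatorname{conv}\mathcal C_+$, Lemma 8(i) gives
$$\|v-z\|_1\ge\langle v,v-z\rangle\ge K/2.$$
By (8), the utility at $q_{\theta(v)}$ is then at most $-2c_1\delta$, for a constant $c_1>0$. By continuity, some $q^\circ=q_{\theta(z^\circ)}\in\mathcal Q_1$ has utility exactly $-c_1\delta$.

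Let $X\equiv x_1$. Under $\mathbb P_v$, the action $a_1^+$ has population $\mathsf F_{\theta(v)}$, and all other actions have the deterministic outcome $q^\circ$. Choosing $a_1^+$ is correct when $v\in\mathcal C_+$ and incorrect when $v\in\mathcal C_-$. Either error costs at least $c_1\delta$. Let $\mathbb P_0$ be the model with $\mathsf F_0$ in place of $\mathsf F_{\theta(v)}$.

**Step II: Information under any design.** For $m_i\ge1$, Lemma 7 gives
$$\sum_\ell\omega_\ell|\bar u_{i\ell}|\le\sum_\ell\min\Big\{\omega_\ell,\frac{Cm_i}{\omega_\ell}\Big\}+C\eta^{-2}\sum_\ell\frac1{\omega_\ell}\le C\sqrt{m_i}.$$
Let $i$ range over the units with $A_i=a_1^+$. On every transcript,
$$\sum_i\Delta_i(v)^2\le C_1\delta^2B=C_1\tau^2K.\tag{10}$$

By (9), $\Lambda_v=d\mathbb P_v/d\mathbb P_0=\prod_i(1+\Delta_i(v))$. Deleting factor $i$ leaves the likelihood ratio of the model in which that unit alone has population $\mathsf F_0$. Conditionally on the log, this gives $\mathbb E_v(1+\Delta_i)^{-1}=1$. For $|x|\le\frac12$, we have $\log(1+x)+(1+x)^{-1}-1\le2x^2$. Together with (10), these facts yield
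$$\mathbb E_v\log\Lambda_v\le2C_1\tau^2K.$$
Also $\mathbb E_v(\log\Lambda_v)_-\le\mathbb E_v\Lambda_v^{-1}=1$. Markov's inequality now gives
$$\mathbb P_v(\Lambda_v>e^{K/50})\le100C_1\tau^2+50/K.\tag{11}$$

**Step III: The mixtures are close.** Each $\Delta_i(v)$ is linear in $v$. For every transcript,
$$G(v)=\sum_i\big(\Delta_i(v)-\tfrac12\Delta_i(v)^2\big)$$
is therefore a polynomial of degree at most two. By (10),
$$|\log\Lambda_v-G(v)|\le\sum_i|\Delta_i(v)|^3\le\|\theta(v)\|_1\,C_1\tau^2K=o(1).$$
Combining this with (11) and $\mathbb E_0\Lambda_v=1$ gives, uniformly in $v$,
$$\mathbb E_0\big|\Lambda_v-\min\{e^{G(v)},e^{K/50}\}\big|\le100C_1\tau^2+o(1).$$

Let $\bar{\mathbb P}_\pm$ be the average of $\mathbb P_v$ over $\mathcal C_\pm$. Applying Lemma 8(ii) to each transcript, we obtain
$$2\,\mathrm{TV}(\bar{\mathbb P}_+,\bar{\mathbb P}_-)\le\tfrac14+200C_1\tau^2+o(1).$$
Choose $\tau$ with $200C_1\tau^2\le\frac12$. For large $B$, the total variation is at most $\frac12$. Under the equal mixture of $\bar{\mathbb P}_+$ and $\bar{\mathbb P}_-$, every learner then errs with probability at least $\frac14$. Its worst-case regret is at least $c_1\delta/4\ge c\sqrt{\log B/B}$. ∎
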